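\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\begin{document}
\title{Optimal rates for estimating Zipf's exponent in one pass with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A text consists of $n$ independent words with probabilities $ci^{-1/\theta}(1+o(i^{-1/2}))$, where $0<\theta<1$ and the ranks $i$ are unknown. An estimator reads the text once, has free access to random bits, and keeps $s\ge 12\log_2 n$ bits between consecutive words. We prove that the best rate for estimating $\theta$ is $(n\min(s,n^\theta))^{-\theta/(2+2\theta)}$. It improves by a factor $\ln n$ if $c$ is a known smooth function of $\theta$. These rates are attained by asymptotically normal estimators, with a constant that can be made arbitrarily small for given $\theta$ and $c$. No sequence of estimators has an error of smaller order under every such law.
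\end{abstract}

\section{Introduction}

According to Zipf (1949), the frequency of a word decays as a power of its rank. The usual model for this is the infinite urn scheme of Karlin (1967). Words are named by positive integers, and a text $X_1,\ldots,X_n$ consists of independent words with $\Prob(X_t=\pi(i))=p_i>0$. The permutation $\pi$ is unknown, since the spelling of a word does not reveal its rank. Throughout the paper
\begin{equation}\label{zipf}
p_i=ci^{-1/\theta}(1+r_i i^{-1/2}),\qquad r_i\to0,\quad \theta\in(0,1),\quad c>0.
\end{equation}
It does not matter whether the $p_i$ are ordered: (\ref{zipf}) means that $(c/p_i)^\theta=i+o(\sqrt i)$, and this relation survives sorting.

We treat two settings together. If $c$ is unknown, we put $\ell_n=1$. If $c=c(\theta)$ for a known positive continuously differentiable function, we put $\ell_n=\ln n$.

Let $R_n$ be the number of different words in the text, and $R_{n,1}$ the number of words that occur once. Both are of order $n^\theta$. Chebunin \& Kovalevskii (2019) gave estimators $\theta_n^*$ for which $\ell_n\sqrt{R_n}(\theta_n^*-\theta)$ is asymptotically normal under (\ref{zipf}). For known $c$ one solves an equation that involves $R_n$ alone. For unknown $c$ one takes the ratio $R_{n,1}/R_n$ of Ohannessian \& Dahleh (2012). These estimators depend on just one or two integers, but to update those integers one has to know which words have already occurred. We ask how far such estimators can be improved, both in accuracy and in memory.

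A {\it one-pass estimator} is defined by
\[
M_0=0,\qquad M_t=F_t(M_{t-1},X_t,\omega)\in\{0,1,2,\ldots\},\qquad \theta_n^*=F(M_n,\omega).
\]
The measurable maps $F_t$, $F$ are arbitrary and may depend on $n$. The random element $\omega$ is independent of the text and costs nothing to store. The {\it memory} $S_n$ is the least integer $s\ge1$ such that $M_t<2^s$ for all $t\le n$. Without a bound on $S_n$, every estimator is one-pass. For a sequence of integers $s_n\ge12\log_2n$, with $s_n=\infty$ allowed, put
\[
\delta_n=\delta_n(\theta)=\bigl(n\min(s_n,n^\theta)\bigr)^{-\theta/(2+2\theta)}.
\]
We prove three statements about one-pass estimators under (\ref{zipf}).
\begin{itemize}
\item With $s_n$ bits there are asymptotically normal estimators whose standard error is of order $\delta_n/\ell_n$. For given $\theta$ and $c$ the constant can be made arbitrarily small (Theorem \ref{upper}).
\item The constant cannot be made zero. For any estimators with $S_n\le s_n$ there is one fixed law under which $\ell_n(\theta_n^*-\theta)/\delta_n$ does not tend to zero in probability (Theorem \ref{lower}).
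\item The rates of Chebunin and Kovalevskii can be reached with $\varepsilon n^\theta$ bits for every $\varepsilon>0$. They cannot be reached under all laws with $o_P(R_n)$ bits (Corollary \ref{cor} and Theorem \ref{vocab}).
\end{itemize}
In particular, the best rate for logarithmic memory and unknown $c$ is $(n\ln n)^{-\theta/(2+2\theta)}$.

The closest lower bound for $\theta$ that we know is that of Favaro \& Naulet (2023). With no memory restriction, and with a remainder allowed to be larger by a logarithmic factor, they placed the minimax error between $n^{-\theta/2}/\ln n$ and $n^{-\theta/2}\sqrt{\ln n}$. The memory needed to approximate $R_n$ and similar counts on worst-case inputs was studied by Woodruff (2004) and Chen, Indyk \& Woodruff (2023). Such bounds do not apply to arbitrary estimators of $\theta$.

For independent samples from a finite alphabet, trade-offs between sample size and memory were obtained by Crouch et al. (2016) for moments and by Diakonikolas et al. (2019) for testing uniformity. Lyu \& Huang (2026) found the optimal trade-off for entropy at a fixed error probability. Bounds of this kind are analogous to the case $q=2$ of our Theorem \ref{score}. We need all moments $q\ge2$, with a constant linear in $q$. This gives contiguity of the laws of $M_n$, which is what excludes a zero constant.

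Several ingredients are borrowed. Changing the exponent only in the tail is the device of Hall \& Welsh (1984). Pairs of words with hidden signs, and a word-by-word account of information, are used by Diakonikolas et al. (2019). Our estimators adapt the linear counting of Whang, Vander-Zanden \& Taylor (1990) and the rarity estimator of Datar \& Muthukrishnan (2002).

Section 2 gives the estimators and Section 3 the lower bounds. The Appendix contains the moment inequality, which does not use Zipf's law. Weak convergence to the standard normal law is written as $\Rightarrow{\bf N}_{0,1}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The constant $C$ may change from line to line.

\section{Implicit and explicit estimators that use $s$ bits}

We first recall some known facts. Put $y=\Gamma(1-\theta)c^\theta$. Under (\ref{zipf}), as $b\to\infty$,
\begin{equation}\label{means}
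\E R_b=yb^\theta+o(b^{\theta/2}),\qquad \E R_{b,1}=\theta yb^\theta+o(b^{\theta/2})
\end{equation}
(Chebunin \& Kovalevskii, 2019, Lemmas 1 and 2 of the preprint). Both variances are $O(b^\theta)$, and $R_b\sim yb^\theta$ a.s. (Karlin, 1967).

The centered vector $(R_b,R_{b,1})$ divided by $\sqrt{yb^\theta}$ is asymptotically normal, with the limiting covariances of the poissonized scheme (Chebunin \& Kovalevskii, 2016, Theorem 3). The covariance matrix is
\begin{equation}\label{cov}
\begin{pmatrix}2^\theta-1&\theta2^{\theta-1}\\ \theta2^{\theta-1}&\theta(1-2^{\theta-2}(1-\theta))\end{pmatrix}.
\end{equation}
The off-diagonal entry is the limit of $\sum_i bp_ie^{-2bp_i}/(yb^\theta)$, so it is positive. Corollary 3 of the cited preprint prints it with a minus sign.

\medskip
{\it First stage.} Cut $b_0=\lfloor\sqrt{n/2}\rfloor$ blocks of length $b_0$ from the first half of the text. For each block, use $\omega$ to give every word of the dictionary an independent uniform key in $\{1,\ldots,n^2\}$. While reading the block, store the least key seen and whether it has been seen exactly once. Let $\tilde\theta$ be the fraction of blocks in which the least key is seen exactly once.

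\begin{Lemma}\label{pilot}
Under (\ref{zipf}), $\tilde\theta-\theta=O_P(n^{-\theta/4})$.
\end{Lemma}

{\it Proof.} Different words of a block have different keys with probability at least $1-1/n$. In that case the least key belongs to a uniformly chosen one of these words. So $\E\tilde\theta=\E(R_{b_0,1}/R_{b_0})+O(1/n)$. By (\ref{means}) and the variance bounds,
\[
\E\left|\frac{R_{b,1}}{R_b}-\theta\right|\le \Prob\left(R_b<\frac{\E R_b}2\right)+\frac{2\E|R_{b,1}-\theta R_b|}{\E R_b}=O(b^{-\theta/2}).
\]
Finally, ${\bf Var}\,\tilde\theta\le1/b_0$. \hfill$\Box$

\medskip
{\it Second stage.} Fix $0<\varepsilon\le1/5$ and put
\[
d=\min\bigl(\lfloor s_n/4\rfloor,\lceil\varepsilon n^{\tilde\theta}\rceil\bigr),\quad
b=\bigl\lceil\varepsilon(nd)^{1/(1+\tilde\theta)}\bigr\rceil,\quad
L=\Bigl\lfloor\frac n{2b}\Bigr\rfloor,\quad \lambda=b^{-\tilde\theta}.
\]
Cut $L$ blocks of length $b$ from the second half of the text. For each block, use a fresh part of $\omega$ to draw $d$ independent subsets of the dictionary. Each subset contains every word independently with probability $1-e^{-\lambda}$. A two-bit register for each subset records whether $0$, $1$ or more positions of the block are occupied by its words. The registers are cleared after each block. Let $V_k$, $k=0,1$, be the fraction of the $dL$ subsets with result $k$, and put $\hat y=\ln(1/V_0)$.

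If $c$ is known, let $\theta_n^*$ be the root nearest to $\tilde\theta$ of the equation
\[
\lambda\,\Gamma(1-\vartheta)(c(\vartheta)b)^\vartheta=\hat y,
\]
and put
\[
v(\theta,y)=\frac1{\ln^2b}\left(\frac{e^y-1}{y^2dL}+\frac{\lambda(2^\theta-1)}{yL}\right).
\]
If $c$ is unknown, let $\theta_n^*=V_1/(V_0\hat y)$, and put
\[
v(\theta,y)=\frac{\theta ye^y+\theta^2(e^y(y-1)^2-1)}{y^2dL}+\frac{\lambda\theta(1-\theta)(1-2^{\theta-2})}{yL}.
\]
In both cases $\sigma_n^2=v(\tilde\theta,\hat y)$. When these formulas are undefined, put $\theta_n^*=1/2$ and $\sigma_n=1$.

\begin{Theorem}\label{upper}
Let (\ref{zipf}) hold and $s_n\ge12\log_2n$. In both settings $S_n\le s_n$ and
\[
(\theta_n^*-\theta)/\sigma_n\Rightarrow{\bf N}_{0,1}.
\]
There is a constant $C$, depending only on $\theta$ and $c$, such that with probability tending to one
\[
\ell_n\sigma_n\le C\varepsilon^{(1-\theta)/2}\delta_n,\qquad S_n\le3\varepsilon n^\theta.
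\]
\end{Theorem}

{\it Proof.} The first stage needs at most $n^5$ states. The second stage stores the integer $b_0\tilde\theta<n$, two counters smaller than $n^2$, and $d$ registers. So $S_n\le2d+6\log_2n\le s_n$. The other bound on $S_n$ now follows from Lemma \ref{pilot}.

The text and the random bits used in the second stage are independent of $\tilde\theta$. By Lemma \ref{pilot} we may therefore treat $\tilde\theta$ as a non-random sequence with $(\tilde\theta-\theta)\ln n\to0$. Then $y_n:=\lambda yb^\theta\to y$ and $b\sim\varepsilon(nd)^{1/(1+\theta)}$. For large $n$,
\[
\frac\varepsilon2\min(s_n,n^\theta)\le d\le\min(s_n,n^\theta),\qquad \frac n{4b}\le L\le\frac n{2b}.
\]
It follows that
\[
\frac1{dL}\le\frac{4b}{nd}\le C\varepsilon^{1/(1+\theta)}\delta_n^2,\qquad
\frac\lambda L\le\frac{Cb^{1-\theta}}n\le C\varepsilon^{1-\theta}\delta_n^2,\qquad \ln b\ge\frac{\ln n}2.
\]
Since $1/(1+\theta)\ge1-\theta$, we get $\ell_n^2v(\theta,y)\le C\varepsilon^{1-\theta}\delta_n^2$. For fixed $\varepsilon$, both $dL$ and $b^\theta$ are of exact order $\delta_n^{-2}$.

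For a block with statistics $R_b$, $R_{b,1}$ put
\[
\alpha=\lambda R_b-y_n,\qquad \beta=\lambda R_{b,1}-\theta y_n.
\]
These variables have means $o(\delta_n)$ and second moments $O(\delta_n^2)$. Let $\bar\alpha$, $\bar\beta$ be their averages over the $L$ blocks. Given the text, a register ends at $0$ or at $1$ with respective probabilities
\[
e^{-\lambda R_b},\qquad (e^\lambda-1)R_{b,1}e^{-\lambda R_b}.
\]
The functions $e^{-x}$ and $x'e^{-x}$ have bounded second derivatives on the convex set $0\le x'\le x$, and $\lambda=O(\delta_n^2)$. Put $\rho_k=V_k-\E(V_k\mid\text{text})$. Taylor's formula gives
\begin{align*}
V_0&=e^{-y_n}(1-\bar\alpha)+\rho_0+O_P(\delta_n^2),\\
V_1&=e^{-y_n}(\theta y_n+\bar\beta-\theta y_n\bar\alpha)+\rho_1+O_P(\delta_n^2).
\end{align*}

Given the text, $\sqrt{dL}(\rho_0,\rho_1)$ is a normalized sum of $dL\to\infty$ independent bounded vectors. Its conditional covariance converges in probability to that of the indicators of two disjoint events with probabilities $v_0=e^{-y}$ and $v_1=\theta ye^{-y}$. By Lindeberg's theorem it is asymptotically normal and asymptotically independent of the text. Expanding once more,
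\begin{align}
\frac{\hat y-y_n}y&=\frac{\bar\alpha}y-\frac{\rho_0}{yv_0}+o_P(\delta_n),\label{e1}\\
\frac{V_1}{V_0\hat y}-\theta&=\frac{\bar\beta-\theta\bar\alpha}y+\theta\left(\frac{\rho_1}{v_1}-\Bigl(1-\frac1y\Bigr)\frac{\rho_0}{v_0}\right)+o_P(\delta_n).\label{e2}
\end{align}

For known $c$, the logarithm of the left side of the estimating equation has derivative $\ln b+O(1)$ in a neighborhood of $\theta$, and it equals $\ln y_n$ at $\theta$. With probability tending to one there is exactly one root in this neighborhood. That root is $\theta_n^*$, and $(\theta_n^*-\theta)\ln b$ equals (\ref{e1}) up to $o_P(\delta_n)$.

In each setting the terms with $\rho_0$, $\rho_1$ produce the first summand of $v$. To handle the terms with $\bar\alpha$, $\bar\beta$, pass to a subsequence on which $L$ is constant or tends to infinity. If $L$ is constant, apply (\ref{means}) and (\ref{cov}) to each of the $L$ independent blocks. This gives an independent normal term whose variance is the second summand of $v$. If $L\to\infty$, then $\bar\alpha,\bar\beta=o_P(\delta_n)$, and the second summand of $v$ is negligible compared with the first. In both cases $(\theta_n^*-\theta)/\sqrt{v(\theta,y)}\Rightarrow{\bf N}_{0,1}$. It remains to note that $\sigma_n^2/v(\theta,y)\to1$ in probability. \hfill$\Box$

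\medskip
Taking $s_n=\infty$ and using $R_n\sim yn^\theta$, we see that memory and variance can be reduced together.

\begin{Corollary}\label{cor}
Under (\ref{zipf}), the estimators of Theorem \ref{upper} with $s_n=\infty$ satisfy
\[
S_n\le C\varepsilon R_n,\qquad \ell_n\sqrt{R_n}\,\sigma_n\le C\varepsilon^{(1-\theta)/2}
\]
with probability tending to one. Here $C$ depends only on $\theta$ and $c$.
\end{Corollary}

\section{Lower bounds under a fixed law}

Let ${\cal Z}$ be the set of all $x=(\theta,c,(r_i),\pi)$ for which (\ref{zipf}) defines positive probabilities with sum one. If $c$ is known, we also require $c=c(\theta)$. We use the supremum norm for null sequences $(r_i)$ and pointwise convergence for permutations. Then ${\cal Z}$ is a nonempty relatively closed subset of an open subset of a completely metrizable space, so Baire's theorem applies to it.

We say that a property holds for {\it generic} $x$ if it holds outside a countable union of nowhere dense sets. Such $x$ are dense in ${\cal Z}$. By Scheff\'e's lemma, the law $\Prob_x$ of a text of given length is continuous in $x$ in total variation.

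Fix $x\in{\cal Z}$ and put $\gamma=1/\theta$. Constants in this section depend only on $x$ and on the function $c(\cdot)$. Take integers $m=m_n$ with $n^{\theta/3}\le m\le n$, and let $n$ be large. For $0\le\eta\le1$ put
\[
u=\frac{\eta}{\ell_n\sqrt m},\qquad \theta_u=\frac1{\gamma+u},\qquad f_i(u)=\frac{c_u}c\,i^{-u}.
\]
Here $c_u=cm^u$ if $c$ is unknown, and $c_u=c(\theta_u)$ if it is known. Define
\begin{equation}\label{path}
p_i(u)=\begin{cases}
p_i,& i\le m,\\
p_i+m^{-1}\sum_{j>2m}p_j(1-f_j(u)),& m<i\le2m,\\
p_if_i(u),& i>2m.
\end{cases}
\end{equation}
Let $B_k$ be the set of integers in $(2^km,2^{k+1}m]$, and let $k_n=\lceil2\log_2n/(\gamma-1)\rceil$. For a permutation $\tau$ of $B_0\cup\ldots\cup B_{k_n+1}$, let $x_{\eta,\tau}$ be the point with parameters $\theta_u$, $c_u$ that gives probability $p_i(u)$ to the word $\pi(\tau(i))$.

\begin{Lemma}\label{near}
For every neighborhood $U$ of $x$ in ${\cal Z}$ there is $\eta_0\in(0,1]$, not depending on the sequence $m_n$, such that $x_{\eta,\tau}\in U$ for all large $n$, all $\eta\le\eta_0$ and all $\tau$.
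\end{Lemma}

{\it Proof.} In both settings
\begin{equation}\label{logf}
|\partial_u\ln f_i(u)|\le C(\ell_n+|\ln(i/m)|),
\end{equation}
and $f_i(u)\le C$ for $i>m$. Since $p_i$ is of exact order $i^{-\gamma}$ and $\gamma>1$, this gives
\begin{equation}\label{der}
|\partial_up_i(u)|\le C\ell_n(k+1)(2^km)^{-\gamma},\qquad i\in B_k,\quad k\ge0.
\end{equation}
So $|p_i(u)/p_i-1|\le Cu\ell_n\to0$ for $i\le2m$. Hence the $p_i(u)$ are positive, and their sum is one by construction.

Let $r_i(u)$ be the remainders in (\ref{zipf}) for $p(u)$ with parameters $\theta_u$, $c_u$. Then
\[
1+r_i(u)i^{-1/2}=(1+r_ii^{-1/2})\frac{p_i(u)}{p_if_i(u)}.
\]
Thus $r_i(u)=r_i$ for $i>2m$. For $i\le2m$, (\ref{logf}) shows that $|\ln f_i(u)|$ tends to zero uniformly and is at most $Cu\ell_n\sqrt{m/i}$. Therefore $|r_i(u)-r_i|\le Cu\ell_n\sqrt m=C\eta$. Finally, $\theta_u\to\theta$, $c_u\to c$, and $\tau$ fixes $1,\ldots,m$. \hfill$\Box$

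\medskip
A {\it one-pass test} is a one-pass estimator with values in $\{0,1\}$.

\begin{Lemma}\label{contig}
Consider one-pass tests with $S_n\le s_n$, where $s_n\to\infty$. Let $Q_n(\eta)$ be the probability of the value $1$ under $x_{\eta,\tau}$, averaged over all $\tau$. Put $\Lambda_n=n\min(s_n,m)m^{-1-\gamma}$, and fix $\eta\in[0,1]$.

(a) If $\Lambda_n\to0$, then $Q_n(\eta)-Q_n(0)\to0$.

(b) If $\Lambda_n$ is bounded and $Q_n(0)\to0$, then $Q_n(\eta)\to0$.
\end{Lemma}

{\it Proof.} We treat separately the indices $n$ with $s_n\ge m$ and those with $s_n<m$.

Let $s_n\ge m$. By (\ref{der}), $\sum_i(p_i(u)-p_i)^2/p_i\le Cm^{-\gamma}$. So for each $\tau$ the likelihood ratio of the two texts has second moment at most $e^{C\Lambda_n}$. The Cauchy--Schwarz inequality gives
\[
|Q_n(\eta)-Q_n(0)|^2\le e^{C\Lambda_n}-1,\qquad Q_n(\eta)^2\le e^{C\Lambda_n}Q_n(0),
\]
and both claims follow.

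Let $s_n<m$. In (\ref{path}), replace $f_i$ by $1$ for all $i>2^{k_n+1}m$. This changes the law of a word by $O(n^{-2})$ in total variation, so it changes $Q_n$ by $O(1/n)$. We work with the modified path, for which (\ref{der}) still holds. As $u\ln n\to0$, the probabilities $p_i(u)$ with $i\in B_k\cup B_{k+1}$ are of exact order $(2^km)^{-\gamma}$, uniformly in $k\le k_n$.

The vector $v=\partial_up(u)$ has sum zero and is supported on $B_0\cup\ldots\cup B_{k_n}$. Put $T_k=\sum_{i>2^km}v_i$. Then $T_0=T_{k_n+1}=0$ and $|T_k|\le C\ell_n(k+1)(2^km)^{1-\gamma}$. Let $\nu_k$ be the uniform probability vector on $B_k$, and put
\[
v^{(k)}=v\,{\bf I}_{B_k}-T_k\nu_k+T_{k+1}\nu_{k+1},\qquad 0\le k\le k_n.
\]
These vectors add up to $v$. Each has sum zero, is supported on $B_k\cup B_{k+1}$, and has entries bounded by $C\ell_n(k+1)(2^km)^{-\gamma}$.

Apply Theorem \ref{score} of the Appendix to each $v^{(k)}$, with $w=C(2^km)^{-\gamma}$ and $H=C\ell_n(k+1)$. Summing over $k$, we get for every $q\ge2$
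\[
|Q_n'(\eta)|\le Cq\,m^{-1/2}\left(\ln^2n+\sqrt{n(s_n+q)m^{-\gamma}}\right)Q_n(\eta)^{1-1/q}.
\]
For fixed $q$ we have $s_n+q\le2s_n$ eventually. Integration then gives
\[
\bigl|Q_n(\eta_1)^{1/q}-Q_n(\eta_2)^{1/q}\bigr|\le C|\eta_1-\eta_2|\sqrt{\Lambda_n}+o(1),
\]
where $C$ does not depend on $q$. Taking $q=2$ proves (a).

For (b), choose $h>0$ with $Ch\sqrt{\Lambda_n}\le1/2$ for all $n$. If $Q_n(\eta_1)\to0$ and $|\eta_2-\eta_1|\le h$, then $\limsup Q_n(\eta_2)\le2^{-q}$ for every $q$. Hence $Q_n(\eta_2)\to0$. Finitely many such steps lead from $0$ to $\eta$. \hfill$\Box$

\begin{Theorem}\label{lower}
Let $12\log_2n\le s_n\le\infty$, and let $\theta_n^*$ be any one-pass estimators with $S_n\le s_n$. In both settings, for generic $x\in{\cal Z}$ and every $K>0$,
\[
\limsup_{n\to\infty}\Prob_x\bigl(\ell_n|\theta_n^*-\theta|>K\delta_n\bigr)>0.
\]
\end{Theorem}

{\it Proof.} For positive integers $K,j,N$ put
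\[
{\cal F}_{K,j,N}=\bigl\{x:\ \Prob_x(\ell_n|\theta_n^*-\theta|>K\delta_n(\theta))\le1/j\ \text{ for all } n\ge N\bigr\}.
\]
The probability here is lower semicontinuous in $x$, by Fatou's lemma and the continuity of $\Prob_x$. So these sets are closed, and their boundaries are nowhere dense. Take $x$ outside all the boundaries. Suppose that the probability in the theorem tends to zero for some $K$, which we may take to be an integer. Then for every $j$ the point $x$ is interior to some ${\cal F}_{K,j,N}$.

Apply Lemma \ref{near} to the neighborhood obtained for $j=2$, and let $\eta=\eta_0$. Choose $a\in(0,1)$ with $\theta^2\eta/\sqrt a>3K$, and put $m=\lfloor a\delta_n^{-2}\rfloor$. Then $n^{\theta/3}\le m\le n^\theta$ for large $n$, and
\[
\Lambda_n\le n\min(s_n,n^\theta)m^{-1-\gamma}\to a^{-1-\gamma}.
\]
Consider the test ${\bf I}(\ell_n|\theta_n^*-\theta|>K\delta_n(\theta))$, where $\theta$ is the exponent of $x$. The points $x_{0,\tau}$ have exponent $\theta$ and converge to $x$ uniformly in $\tau$. So $\limsup Q_n(0)\le1/j$ for every $j$, that is, $Q_n(0)\to0$.

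On the other hand, for large $n$ all the points $x_{\eta,\tau}$ lie in ${\cal F}_{K,2,N}$. We have
\[
\ell_n(\theta-\theta_u)\sim\theta^2\eta\,\delta_n(\theta)/\sqrt a,\qquad \delta_n(\theta_u)\sim\delta_n(\theta),
\]
the latter because $u\ln n\to0$. So the event $\ell_n|\theta_n^*-\theta_u|\le K\delta_n(\theta_u)$ forces the test to equal $1$. Hence $Q_n(\eta)\ge1/2$ for large $n$, which contradicts Lemma \ref{contig}(b). \hfill$\Box$

\medskip
The next theorem lets the amount of memory depend on the text.

\begin{Theorem}\label{vocab}
Let $\theta_n^*$ be any one-pass estimators. In both settings, for generic $x\in{\cal Z}$ the following two statements cannot both hold under $\Prob_x$:

(i) $S_n/R_n\to0$ in probability;

(ii) the sequence $\ell_n\sqrt{R_n}(\theta_n^*-\theta)$ is tight.
\end{Theorem}

{\it Proof.} We may replace $R_n$ by $n^\theta$. Define ${\cal F}_{K,j,N}$ as above with $\delta_n=n^{-\theta/2}$. The sets
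\[
{\cal H}_{j,N}=\bigl\{x:\ \Prob_x(S_n>n^\theta/j)\le1/5\ \text{ for all } n\ge N\bigr\}
\]
are closed for the same reason. Take $x$ outside the boundaries of all these sets, and suppose that (i) and (ii) hold.

By (ii), $x$ is interior to some ${\cal F}_{K,5,N}$. For this neighborhood choose $\eta$, $a$ and $m=\lfloor an^\theta\rfloor$ as in the previous proof. By (i), for every $j$ the point $x$ is interior to some ${\cal H}_{j,N}$. This set contains all the points $x_{0,\tau}$ once $n$ is large. Letting $j$ grow slowly with $n$, we find integers $s_n\to\infty$, $s_n=o(n^\theta)$, such that $\Prob_{x_{0,\tau}}(S_n>s_n)\le1/5$ for all $\tau$ and all large $n$.

Run the estimator, but move to the absorbing state $2^{s_n}$ as soon as $M_t\ge2^{s_n}$. Let the test equal $1$ if this happens or if $\ell_n|\theta_n^*-\theta|>Kn^{-\theta/2}$. This test uses at most $s_n+1$ bits, so $\Lambda_n=O(s_n/n^\theta)\to0$. For large $n$ we have $Q_n(0)\le2/5$ and, as before, $Q_n(\eta)\ge4/5$. This contradicts Lemma \ref{contig}(a). \hfill$\Box$

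\medskip
Theorem \ref{lower} with $s_n=\infty$ and Theorem \ref{vocab} show that neither constant in Corollary \ref{cor} can be replaced by $o_P(1)$.

\begin{Corollary}
Suppose that $\ell_n\sqrt{R_n}(\theta_n^*-\theta)$ has a normal limit, possibly degenerate, under every $x\in{\cal Z}$. Then for generic $x$ the limiting variance is positive. For any one-pass implementation of $\theta_n^*$, the ratio $S_n/R_n$ fails to tend to zero in probability for generic $x$.
\end{Corollary}

\section*{Appendix: Moment Inequality for the Score}

Let $p$ be a law on the positive integers, and let $B$ be a finite set such that
\[
w/\kappa\le p_i\le w\le1/4,\qquad i\in B.
\]
Let $\pi$ be a random permutation with finitely many values, such that $\pi\circ\tau$ has the same distribution as $\pi$ for every permutation $\tau$ of $B$. Given $\pi$, the words are independent and $\Prob(X_t=\pi(i))=p_i$. Fix a one-pass test with $S_n\le s$, and let $Q(p)$ be the probability of the value $1$. It is a polynomial in $(p_i)_{i\in B}$.

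\begin{Theorem}\label{score}
Let $v$ be supported on $B$, with $\sum_iv_i=0$ and $|v_i|\le Hw$. For every $q\ge2$, the derivative of $Q$ in the direction $v$ satisfies
\[
|\partial_vQ(p)|\le CqH\sqrt{1+nw(s+q)}\;Q(p)^{1-1/q},
\]
where $C$ depends only on $\kappa$.
\end{Theorem}

The bound does not involve the size of $B$. In the proof we use the following standard lemma; compare Barnes, Han \& \"Ozg\"ur (2020).

\begin{Lemma}\label{subg}
Let $V$ be a random vector with $\E e^{\langle a,V\rangle}\le e^{\sigma^2|a|^2/2}$ for all $a$. Let $M$ take at most $2^s$ values, and put $\bar V=\E(V\mid M)$. Then $\|\,|\bar V|\,\|_q\le C\sigma\sqrt{s+q}$ for $q\ge2$.
\end{Lemma}

{\it Proof.} Let $\bar V_\mu$ be the value of $\bar V$ on $\{M=\mu\}$. By Jensen's inequality, $\Prob(M=\mu)e^{\langle a,\bar V_\mu\rangle}\le e^{\sigma^2|a|^2/2}$. Take $a=\bar V_\mu/\sigma^2$ and sum over $\mu$. This gives $\E\exp(|\bar V|^2/(2\sigma^2))\le2^s$. Hence $\Prob(|\bar V|^2>2\sigma^2(s+t))\le e^{-t}$ for $t>0$, which implies the claim. \hfill$\Box$

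\medskip
{\it Proof of Theorem \ref{score}.}

{\it Step 1. Reduction to pairs.} We may take $H=1$. An extreme point of the polytope $\{|v_i|\le w,\ \sum v_i=0\}$ has at most one coordinate different from $\pm w$. Such a coordinate is a multiple of $w$, so it is zero. By linearity we may therefore assume that $v$ equals $w$ and $-w$ on the two members of each of several disjoint pairs, and vanishes elsewhere.

The distribution of $\pi$ does not change if we first swap the members of each pair independently with probability $1/2$. Condition on the original $\pi$ and on $\omega$. It suffices to prove the conditional bound, because $Q\mapsto Q^{1-1/q}$ is concave.

Now the test is deterministic. Pair $g$ consists of two words $(g,1)$ and $(g,-1)$. There are independent uniform signs $\xi_g$ such that $(g,\xi_g)$ has probability $p_g^+$ and $(g,-\xi_g)$ has probability $p_g^-\le p_g^+$. Put $w_g=p_g^++p_g^-\le2w$.

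We give the words of the pairs marks, which the test does not see. With probability $p_g^+-p_g^-$ we draw a {\it forced} word $(g,\xi_g)$. With probability $p_g^-$ each, we draw a {\it free} word $(g,1)$ or $(g,-1)$. Let $I_{g,t}$ be the indicator that the $t$-th word belongs to pair $g$. Put $\zeta_{g,t}=z$ if this word is the free word $(g,z)$, and $\zeta_{g,t}=0$ otherwise.

The perturbation $v$ can be realized by changing only the probabilities of free words. Its score is then
\[
Z=\sum_t\sum_gh_g\xi_g\zeta_{g,t},\qquad h_g=\pm w/p_g^-,\quad |h_g|\le\kappa.
\]
So $\partial_vQ=\E(Z\,F(M_n))$. By H\"older's inequality it suffices to prove that
\begin{equation}\label{goal}
\|\E(Z\mid M_n)\|_q^2\le Cq^2(1+nw(s+q)).
\end{equation}

{\it Step 2. Splitting the score of a block.} In Steps 2--4 we consider one block of $b\le b_*=\lfloor1/(2w)\rfloor$ consecutive words, renumbered $1,\ldots,b$. Its initial state $M_0$ may depend on $\xi$. Given $\xi$, that state is independent of the marked words of the block. Note that $(1-w_g)^{-t}\le4$ for $t\le b$.

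Put $O_{g,t}=(1-w_g)^{-t}$ if pair $g$ is absent from the first $t$ positions, and $O_{g,t}=0$ otherwise. Put $\phi_{g,t}=(1-w_g)^{1-t}z$ if pair $g$ occurs exactly once in these positions, as the free word $(g,z)$. Otherwise put $\phi_{g,t}=0$. Then
\[
\phi_{g,t+1}=\phi_{g,t}\frac{1-I_{g,t+1}}{1-w_g}+O_{g,t}\zeta_{g,t+1}.
\]
The score of the block is $Z'+Z''_b$, where
\[
Z'=\sum_gh_g\xi_g\phi_{g,b},\qquad Z''_t=\sum_gh_g\xi_g\Bigl(\sum_{j\le t}\zeta_{g,j}-\phi_{g,t}\Bigr).
\]
The recursion gives
\begin{equation}\label{incr}
Z''_{t+1}-Z''_t=\sum_gh_g\xi_g\left((1-O_{g,t})\zeta_{g,t+1}+\phi_{g,t}\frac{I_{g,t+1}-w_g}{1-w_g}\right).
\end{equation}
The purpose of this splitting is that the coefficients $1-O_{g,t}$ and $\phi_{g,t}$ are centered even when $\xi$ is known, while $Z'$ involves only signs $\xi_g$ that have no influence on the block.

\medskip
{\it Step 3. The term $Z''$.} In this step everything is conditional on $(\xi,M_0)$.

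The vectors $(\phi_{g,t})_g$ and $(1-O_{g,t})_g$ satisfy the assumption of Lemma \ref{subg} with an absolute constant $\sigma$. For the first vector, condition on the pair and the mark at each position; its coordinates are then independent, symmetric and bounded by $4$. The second vector is centered and has bounded coordinates. These are increasing functions of separate multinomial counts, so they are negatively associated (Joag-Dev \& Proschan, 1983). Hoeffding's exponential bound therefore holds for vectors $a$ whose coordinates have one sign. The Cauchy--Schwarz inequality extends it to all $a$.

Let $\bar\phi$ and $\bar o$ be the conditional expectations of these two vectors given $M_t$, and put $Y_t=\E(Z''_t\mid M_t)$. The next marked word is independent of the past. So the conditional expectation of $Z''_{t+1}$ given $M_t$ and that word is $Y_t+\Delta_t$, where $\Delta_t$ is (\ref{incr}) with $\bar o_g$, $\bar\phi_g$ in place of $1-O_{g,t}$, $\phi_{g,t}$. Hence
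\[
Y_{t+1}=\E(Y_t+\Delta_t\mid M_{t+1}),\qquad \E(\Delta_t\mid M_t)=0.
\]
A word belongs to at most one pair, and $\sum_gw_g\le1$. Thus $|\Delta_t|\le D$ for a constant $D=D(\kappa)$, and
\[
\E(\Delta_t^2\mid M_t)\le Cw(|\bar o|^2+|\bar\phi|^2).
\]
By Lemma \ref{subg}, $d_t:=\|\E(\Delta_t^2\mid M_t)\|_{q/2}\le Cw(s+q)$.

Put $\psi(y)=(y^2+q^2D^2)^{1/2}$. The function $\psi^q$ is convex, and $(\psi^q)''\le q^2\psi^{q-2}$. Also $\psi(y+h)\le(1+1/q)\psi(y)$ for $|h|\le D$. Let $N_t=\|\psi(Y_t)\|_q^2$. Jensen's inequality, Taylor's formula and H\"older's inequality give
\[
N_{t+1}^{q/2}\le\E\,\psi(Y_t+\Delta_t)^q\le N_t^{q/2}+\frac e2q^2N_t^{q/2-1}d_t\le(N_t+eqd_t)^{q/2}.
\]
Since $N_0=q^2D^2$, we obtain, after removing the conditioning,
\begin{equation}\label{second}
\|\E(Z''_b\mid\xi,M_0,M_b)\|_q^2\le Cq^2+Cqbw(s+q).
\end{equation}

{\it Step 4. The term $Z'$.} This step is a two-message version of the correlation problem of Hadar et al. (2019), with higher moments in place of Fisher information.

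Let $A$ be the set of pairs that occur exactly once in the block, as a free word. Let $z=(z_g)_{g\in A}$ be the signs of those words. Let $W$ record $(\xi_g)_{g\notin A}$ and the whole marked block except for $z$. Given $W$, the vectors $\xi_A$ and $z$ are uniform on $\{-1,1\}^A$, and $z$ is independent of $(\xi_A,M_0)$. Fix $W$. Then $M_b=\Phi(M_0,z)$ for some function $\Phi$.

For each state $\mu$ put $\bar z_\mu=\E(z\mid\Phi(\mu,z))$. Then
\[
\E(Z'\mid W,\xi,M_0,M_b)=\langle\chi,\bar z_{M_0}\rangle,\qquad \chi_g=h_g(1-w_g)^{1-b}\xi_g,\quad g\in A.
\]
Define seminorms $f_\mu(a)=\|\langle a,\bar z_\mu\rangle\|_q$ on $\mathbb R^A$. By the inequalities of Jensen and Khintchine,
\[
f_\mu(a)\le\|\langle a,z\rangle\|_q\le\sqrt q\,|a|,
\]
so $f_\mu$ is Lipschitz with constant $\sqrt q$. For a standard Gaussian vector $G$, Fubini's theorem and Lemma \ref{subg} give
\[
\E f_\mu(G)\le\|f_\mu(G)\|_q\le\sqrt q\,\|\,|\bar z_\mu|\,\|_q\le C\sqrt{q(s+q)}.
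\]

We use two standard facts (Ledoux \& Talagrand, 1991, Sections 1.1 and 4.2). If $f$ is Lipschitz with constant $K$, then $\|f(G)-\E f(G)\|_r\le CK\sqrt r$ for $r\ge1$. If $f$ is a seminorm and $|a_g|\le1$, then $\|f((a_g\xi_g)_g)\|_r\le\sqrt{\pi/2}\,\|f(G)\|_r$. Since $|\chi_g|\le4\kappa$, with $r=s+q$ they yield $\|f_\mu(\chi)\|_r\le C\sqrt{q(s+q)}$ for every $\mu$. There are at most $2^s$ states, so
\[
\|\langle\chi,\bar z_{M_0}\rangle\|_q=\|f_{M_0}(\chi)\|_q\le\|\max_\mu f_\mu(\chi)\|_r\le2^{s/r}C\sqrt{q(s+q)}.
\]
Averaging over $W$ and using Jensen's inequality, we get
\begin{equation}\label{first}
\|\E(Z'\mid\xi,M_0,M_b)\|_q^2\le Cq(s+q).
\end{equation}

{\it Step 5. The whole text.} If $n\le b_*$, the text is a single block and $M_0$ is constant. Then $M_n$ is a function of $(W,z)$, and $\xi_A$ is uniform given $(W,z)$. So $\E(Z'\mid M_n)=0$, and (\ref{goal}) follows from (\ref{second}).

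If $n>b_*$, cut the text at times $0=t_0<\ldots<t_J=n$ into $J\le8nw$ blocks of length at most $b_*$. Let $Z_j$ be the score of block $j$, and let ${\cal G}_j$ be generated by $\xi,M_{t_0},\ldots,M_{t_j}$. Given $\xi$, the blocks are independent, and fixing the states $M_{t_0},\ldots,M_{t_J}$ imposes a separate condition on each block. Therefore
\[
D_j:=\E(Z_j\mid{\cal G}_J)=\E(Z_j\mid\xi,M_{t_{j-1}},M_{t_j}).
\]
This variable is ${\cal G}_j$-measurable, and $\E(D_j\mid{\cal G}_{j-1})=\E(Z_j\mid{\cal G}_{j-1})=0$. By (\ref{second}) and (\ref{first}), $\|D_j\|_q^2\le Cq(s+q)$.

Martingale differences satisfy $\|\sum_jD_j\|_q^2\le(q-1)\sum_j\|D_j\|_q^2$ for $q\ge2$ (Rio, 2009). Hence
\[
\|\E(Z\mid M_n)\|_q^2\le\Bigl\|\sum_jD_j\Bigr\|_q^2\le Cq^2nw(s+q),
\]
which proves (\ref{goal}). \hfill$\Box$

\bigskip
\footnotesize

{\sc Barnes, L. P., Han, Y., \"Ozg\"ur, A.}, 2020. Lower bounds for learning distributions under communication constraints via Fisher information. J. Mach. Learn. Res., V. 21, paper No. 236.

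{\sc Chebunin, M., Kovalevskii, A.}, 2016. Functional central limit theorems for certain statistics in an infinite urn scheme. Statistics and Probability Letters, V. 119, 344--348.

{\sc Chebunin, M., Kovalevskii, A.}, 2019. Asymptotically normal estimators for Zipf's law. Sankhya A, V. 81, 482--492. Preprint (2017): arXiv:1706.01419.

{\sc Chen, J. Y., Indyk, P., Woodruff, D. P.}, 2023. Space-optimal profile estimation in data streams with applications to symmetric functions. arXiv:2311.17868.

{\sc Crouch, M., McGregor, A., Valiant, G., Woodruff, D. P.}, 2016. Stochastic streams: sample complexity vs. space complexity. Proceedings of the 24th European Symposium on Algorithms.

{\sc Datar, M., Muthukrishnan, S.}, 2002. Estimating rarity and similarity over data stream windows. Proceedings of the 10th European Symposium on Algorithms.

{\sc Diakonikolas, I., Gouleakis, T., Kane, D. M., Rao, S.}, 2019. Communication and memory efficient testing of discrete distributions. Proceedings of the 32nd Conference on Learning Theory. arXiv:1906.04709.

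{\sc Favaro, S., Naulet, Z.}, 2023. Near-optimal estimation of the unseen under regularly varying tail populations. Bernoulli, V. 29. arXiv:2104.03251.

{\sc Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.}, 2019. Communication complexity of estimating correlations. Proceedings of the 51st ACM Symposium on Theory of Computing. arXiv:1901.09100.

{\sc Hall, P., Welsh, A. H.}, 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist., V. 12, 1079--1084.

{\sc Joag-Dev, K., Proschan, F.}, 1983. Negative association of random variables with applications. Ann. Statist., V. 11, 286--295.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech., V. 17, 373--401.

{\sc Ledoux, M., Talagrand, M.}, 1991. Probability in Banach Spaces. Springer.

{\sc Lyu, Z., Huang, Z.}, 2026. Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352.

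{\sc Ohannessian, M. I., Dahleh, M. A.}, 2012. Rare probability estimation under regularly varying heavy tails. Proceedings of the 25th Conference on Learning Theory, PMLR 23, 21.1--21.24.

{\sc Rio, E.}, 2009. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., V. 22, 146--163.

{\sc Whang, K.-Y., Vander-Zanden, B. T., Taylor, H. M.}, 1990. A linear-time probabilistic counting algorithm for database applications. ACM Trans. Database Syst., V. 15, 208--229.

{\sc Woodruff, D. P.}, 2004. Optimal space lower bounds for all frequency moments. Proceedings of the 15th ACM--SIAM Symposium on Discrete Algorithms, 167--175.

{\sc Zipf, G. K.}, 1949. Human Behavior and the Principle of Least Effort. Addison-Wesley.

\end{document}
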